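# Deterministic Scan Dominates Random Scan in $L^2$ for Gibbs Samplers on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gibbs samplers for an arbitrary target whose conditional independence graph is a tree. All fixed update orders then share one $L^2$ convergence rate. We prove that, update for update, this rate is at least as good as that of the uniform random scan. No constant is lost, and nothing is assumed about the degrees or the signs of the correlations. The comparison extends to a majorisation of the whole spectrum. It therefore covers the mean $\chi^2$ distance at every finite time, after a fixed delay which is half a sweep for the alternating order. When there is a spectral gap, every fixed order also estimates each non-constant square-integrable function of one coordinate with smaller asymptotic variance. The proofs rest on a new arithmetic-geometric mean inequality for positive operators which commute unless they are adjacent in a tree. We also show that the ratio of hitting times in the staircase example of Roberts and Rosenthal tends to 4.

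**Keywords.** Gibbs sampler, deterministic scan, random scan, convergence rate, tree, operator arithmetic-geometric mean inequality

## 1. Introduction.

The Gibbs sampler has been a standard tool of Bayesian computation since Gelfand and Smith (1990). It explores a distribution $\pi$ on a product of $d$ spaces by redrawing one coordinate at a time from its conditional law given the others. A *deterministic scan* visits the coordinates repeatedly in one fixed order, each pass being a *sweep*. The *random scan* picks a coordinate uniformly at each step. Which of the two converges faster is one of the oldest questions about the algorithm.

Exact answers are known for two main classes. For Gaussian targets with non-negative partial correlations, the deterministic scan has the better rate (Roberts and Sahu, 1997). For $d=2$, it has the better rate (Qin and Jones, 2022) and the better asymptotic variance (Greenwood et al., 1998; Andrieu, 2016).

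Roberts and Rosenthal (2016) showed that in general either scan can win, and sought a general condition favouring the deterministic one. Their candidate was positive association. It was supported by a "staircase" example, in which every fixed order takes the same time and beats the random scan.

Later comparisons apply to more targets, but lose a factor. A deterministic scan can be of order $d^2$ times slower in $L^2$, and no worse (Gaitonde and Mossel, 2024; see also He et al., 2016, and Kwon, 2026). For the alternating scan on a bipartite graph, studied earlier by Fishman (1996), the factor is of order $d$ (Guo et al., 2018). On a graph of maximum degree $\Delta$ it is at most of order $\Delta^2$ (Anshu et al., 2016; Blanca and Rafid, 2026). Such bounds limit how far the deterministic scan can fall behind, but they do not show that it is ahead.

In this paper we take a different lesson from the staircase: its conditional independence graph is a path. We show that the absence of cycles is enough by itself. This covers the latent states of hidden Markov and state-space models given their parameters, nested hierarchical models in which each block has a single parent, and all nearest-neighbour spin systems on finite trees.

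We count cost in individual updates, so one sweep is compared with $d$ random-scan steps. Let $\rho_D$ be the $L^2$ rate of a sweep and $\rho_R$ that of a random-scan step. For every target on a tree and every fixed order, we prove
$$\rho_D\le\rho_R^{\,d}.$$
This is the first of a family of inequalities. If $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ are the non-trivial eigenvalues of the sweep and of the random-scan step, then
$$\alpha_1^{1/d}+\cdots+\alpha_n^{1/d}\le\beta_1+\cdots+\beta_n\qquad\text{for every }n. \tag{1}$$
Unlike a comparison of spectral gaps, (1) compares the actual mean $\chi^2$ distances of the two samplers at finite times.

We begin (Section 2) with the setting and the role of the order. In Section 3 we prove the operator inequality behind (1), and in Section 4 we deduce the main theorem. Section 5 compares estimation errors for sums of functions of single coordinates. In Section 6 we show that the constant in the rate comparison is best possible, and that positive association cannot replace the tree assumption. Section 7 returns to two questions raised by the staircase, and we close with a discussion (Section 8).

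## 2. Targets on Trees.

### 2.1. The setting.

Let $\pi$ be a distribution, not a point mass, on a product of $d\ge2$ standard Borel spaces. The Gibbs update $P_if=\mathbf E_\pi[f\mid x_{-i}]$ is an orthogonal projection on $L^2(\pi)$.

Let $G$ be a tree on $\{1,\dots,d\}$. We say that $\pi$ is *Markov on $G$* if any two non-adjacent coordinates are conditionally independent given all the others. This holds whenever $\pi$ has a density, with respect to a product measure, which factorises over the edges. Forests are included, since adding edges only weakens the assumption.

For non-adjacent $i$ and $j$, both $P_iP_j$ and $P_jP_i$ are then the conditional expectation given the remaining $d-2$ coordinates. So the kernels $K_i=P_i$ satisfy the following condition.

> **(T)** The Markov kernels $K_1,\dots,K_d$ are $\pi$-reversible, they are positive semidefinite on $L^2(\pi)$, and $K_iK_j=K_jK_i$ whenever $i$ and $j$ are not adjacent in the tree $G$.

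Condition (T) also holds for lazy Metropolis-within-Gibbs updates, provided that the update of $x_i$ depends only on $x_i$ and its neighbours.

Unless stated otherwise, kernels act on the space $L^2_0(\pi)$ of complex mean-zero functions. For an order $\sigma$, put
$$K_\sigma=K_{\sigma(1)}\cdots K_{\sigma(d)},\qquad K_R=\frac1d\sum_iK_i .$$
The $L^2$ rate of a kernel $K$ is its spectral radius $r(K)=\lim_k\|K^k\|^{1/k}$. In particular $\rho_R=\|K_R\|$. The *mean $\chi^2$ distance* of $K$ is
$$\chi^2(K)=\int\chi^2\big(K(x,\cdot)\,\|\,\pi\big)\,\pi(dx)=\operatorname{tr}(KK^*)\in[0,\infty].$$

"Positive" will mean positive semidefinite. For a bounded positive operator $A$, let
$$\lambda_j(A)=\sup_{\dim V=j}\ \min_{v\in V,\ \|v\|=1}\langle v,Av\rangle,$$
with value 0 if $j$ exceeds the dimension. For compact $A$ these are the eigenvalues in decreasing order. We use the following standard facts, which do not need compactness (Gohberg and Krein, 1969, Chapter II):
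$$\lambda_j(XX^*)=\lambda_j(X^*X),\qquad \lambda_j(A^p)=\lambda_j(A)^p,\qquad \sum_j\lambda_j(A)=\operatorname{tr}A,$$
and
$$\kappa_n(A):=\sum_{j\le n}\lambda_j(A)=\sup\sum_j\langle v_j,Av_j\rangle, \tag{2}$$
where the supremum is over orthonormal families of at most $n$ vectors.

### 2.2. The role of the order.

Colour the vertices of $G$ even and odd, so that neighbours have different colours. Let $K_e$ and $K_o$ be the products of the $K_i$ over the two classes. Each is a product of commuting positive operators, and so is positive. Put
$$X=K_e^{1/2}K_o^{1/2},\qquad M=XX^*,\qquad \alpha_j=\lambda_j(M),\qquad\beta_j=\lambda_j(K_R).$$

The following reduction is classical. It underlies both the consistent orderings of Young (1954) and the conjugacy of Coxeter elements (Bourbaki, 1968).

Fix $\sigma$. Since $G$ is a tree, there is a unique integer function $\ell$ with minimum 0 such that $\ell(j)=\ell(i)+1$ whenever $i$ and $j$ are adjacent and $i$ is updated first. Call $h=\max\ell$ the *height* of $\sigma$. It is at most the diameter of $G$. It equals 1 for an *alternating* order, which updates one colour class and then the other.

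Let $F_t$ be the product of the $K_i$ with $\ell(i)=t$. Sorting a sweep by level reverses no adjacent pair, so $K_\sigma=F_0F_1\cdots F_h$. Moreover, $F_s$ and $F_t$ commute unless $|s-t|=1$.

Recall that $AB$ and $BA$ have the same non-zero spectrum. If $h\ge2$, moving $F_0$ to the end therefore replaces $K_\sigma$ by $F_1(F_0F_2)F_3\cdots F_h$ without changing its non-zero spectrum. This is a product of the same kind with one factor fewer. Repeating the step leads to $K_eK_o$ or $K_oK_e$, and hence to $M$.

Next suppose $k>h/2$. In the product $K_\sigma^k$, give the $m$-th copy of $F_t$ the stamp $2m+t$. Any two factors which fail to commute already appear in the order of their stamps, so we may sort by stamp. For $h+1\le s\le2k+1$, the factors with stamp $s$ are all the $F_t$ with $t\equiv s \pmod 2$. Thus the sorted product contains $2k+1-h$ consecutive factors which alternate between $K_e$ and $K_o$.

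Split each of these factors into two square roots. This gives $K_\sigma^k=UYV$, where $U$ and $V$ are contractions and $Y$ is an alternating product of $2k-h$ factors $X$ and $X^*$. Since $YY^*$ is the $(2k-h)$-th power of $XX^*$ or of $X^*X$, we obtain:

**Conclusion 1:** *Under (T), every sweep $K_\sigma$ has the same non-zero spectrum as $M$, and so has rate $\rho_D=\alpha_1$. If $\sigma$ has height $h$ and $k>h/2$, then*
$$\|K_\sigma^k\|^2\le\alpha_1^{2k-h},\qquad \chi^2(K_\sigma^k)\le\sum_j\alpha_j^{2k-h}.$$

## 3. An Arithmetic-Geometric Mean Inequality.

Inequality (1) compares a geometric mean of the $K_i$ with their arithmetic mean. For general positive operators such comparisons are false (Recht and Ré, 2012), even after averaging over the orders (Lai and Lim, 2020). We show that they hold on a tree.

For a single edge the result follows from Bhatia and Kittaneh (1990), and for a star it follows from the matrix Young inequality of Ando (1995). The difficulty is to apply such an inequality to one small part of a large sum while leaving the rest of the sum unchanged.

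### 3.1. Two operators.

We first prove a form of Young's inequality in which the only unitaries used are functions of one of the two operators. Passing from a positive definite function to an average over such unitaries is a technique of Kosaki (1998) and of Bhatia and Parthasarathy (2000).

Let $m\ge1$ be an integer and $w=m+1$. The product formula for $\sinh$ gives
$$\varphi(s):=\frac{w\sinh(s/2)}{\sinh(ws/2)}=\prod_{n\ge1}\left(w^{-2}+\frac{1-w^{-2}}{1+w^2s^2/(4\pi^2n^2)}\right).$$
Each factor is the characteristic function of a mixture of a point mass at 0 and a Laplace law. By Lévy's continuity theorem, $\varphi(s)=\int e^{\mathrm ist}\,\nu(dt)$ for some probability measure $\nu$ on $\mathbf R$.

Put $p=1/w$, and let $X$ and $Y$ now be any positive invertible operators. For $s>0$ write $X_s=X+sI$ and $Y_s=Y+sI$. Expanding $(Y_s^{-1}-X_s^{-1})Y_s(Y_s^{-1}-X_s^{-1})\ge0$ gives
$$X_s^{-1}-Y_s^{-1}\le X_s^{-1}(Y-X)X_s^{-1}.$$
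There is a constant $c_p>0$ with $x^p=c_p\int_0^\infty\big(1-\frac{s}{x+s}\big)s^{p-1}ds$ for all $x>0$. Hence
$$Y^p-X^p\le c_p\int_0^\infty s^p\,X_s^{-1}(Y-X)X_s^{-1}\,ds. \tag{3}$$
The same representation shows that
$$c_p\int_0^\infty\frac{s^p\,ds}{(x+s)(y+s)}=\frac{x^p-y^p}{x-y},$$
where the right side is read as a derivative when $x=y$.

Now let $A$ and $T$ be positive and invertible, and take
$$X=A^w,\qquad Y=A^{m/2}TA^{m/2},\qquad\text{so that}\quad Y-X=A^{m/2}(T-A)A^{m/2}.$$
Suppose first that $A$ has finite spectrum, with spectral projections $\Pi_a$. Then $w$ times the right side of (3) equals
$$\sum_{a,b}\frac{w(ab)^{m/2}(a-b)}{a^w-b^w}\,\Pi_a(T-A)\Pi_b=\sum_{a,b}\varphi\Big(\log\frac ab\Big)\Pi_a(T-A)\Pi_b=\int A^{\mathrm it}TA^{-\mathrm it}\,\nu(dt)-A .$$
Also $wX^p=wA$. This proves the inequality below when $A$ has finite spectrum. A general $A$ is a norm limit of such operators, and dominated convergence then gives:

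**Conclusion 2:** *For each integer $m\ge1$ there is a probability measure $\nu$ on $\mathbf R$ such that all bounded, positive, invertible $A$ and $T$ satisfy*
$$(m+1)\big(A^{m/2}TA^{m/2}\big)^{1/(m+1)}\le mA+\int A^{\mathrm it}TA^{-\mathrm it}\,\nu(dt). \tag{4}$$

### 3.2. Flattening the tree.

Let $T_1,\dots,T_d$ be bounded positive operators on a complex Hilbert space, which commute unless they are adjacent in a tree $G$. Let $T_e$ and $T_o$ be their products over the two colour classes, and put
$$H=\sum_iT_i,\qquad a_j=\lambda_j(T_e^{1/2}T_oT_e^{1/2})=\lambda_j(T_o^{1/2}T_eT_o^{1/2}).$$
We shall prove that
$$\sum_{j\le n}a_j^{1/d}\le\frac{\kappa_n(H)}d. \tag{5}$$
The case $d=1$ is trivial. Both sides are norm-continuous in the $T_i$, so after adding $\epsilon I$ we may assume that all the $T_i$ are invertible.

Root the tree. We use induction on the number of vertices which have children. Each step will keep $d$ and the $a_j$ fixed, and will not increase $\kappa_n(H)$.

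Choose a vertex $v$ with $m\ge1$ children, none of which has children. By symmetry we may take $v$ to be even. Let $C$ be the product and $S$ the sum of the operators at these children, and put
$$A=C^{1/m},\qquad R=H-T_v-S,\qquad T'=\big(C^{1/2}T_vC^{1/2}\big)^{1/(m+1)} .$$
Replace the $m+1$ operators at $v$ and at its children by $m+1$ copies of $T'$. The new sum is $H'=(m+1)T'+R$.

The operators at the children commute, so $mA\le S$ by the scalar arithmetic-geometric mean inequality. These children are adjacent only to $v$, so $A$ commutes with both $S$ and $R$. Therefore (4) gives
$$H'\le S+R+\int A^{\mathrm it}T_vA^{-\mathrm it}\,\nu(dt)=\int A^{\mathrm it}HA^{-\mathrm it}\,\nu(dt).$$
Each $A^{\mathrm it}$ is unitary, so (2) yields
$$\kappa_n(H')\le\kappa_n(H). \tag{6}$$

If $v$ is the root, then $m+1=d$, $H'=dT'$ and $a_j=\lambda_j(T')^d$. In this case (6) is exactly (5).

Otherwise, detach the children from $v$ and attach them to the parent of $v$. The new tree has $d$ vertices, and one fewer of them has children. The operator $T'$ is built from $T_v$ and $C$, so it commutes with every operator of the new family except possibly the one at that parent. Thus the new family satisfies our hypotheses on the new tree.

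All $m+1$ copies of $T'$ are now even. Since $C$ commutes with every $T_i$ other than $T_v$, the new colour products are
$$\widetilde T_e=C^{1/2}T_eC^{1/2},\qquad \widetilde T_o=C^{-1}T_o .$$
It follows that $\widetilde T_o^{1/2}\widetilde T_e\widetilde T_o^{1/2}=T_o^{1/2}T_eT_o^{1/2}$, so the $a_j$ are unchanged. The induction hypothesis and (6) now give (5). That is:

**Conclusion 3:** *Let $T_1,\dots,T_d$ be bounded positive operators which commute unless they are adjacent in a tree. Then for every $n$,*
$$\sum_{j\le n}\lambda_j\big(T_e^{1/2}T_oT_e^{1/2}\big)^{1/d}\ \le\ \sum_{j\le n}\lambda_j\Big(\frac{T_1+\cdots+T_d}{d}\Big).$$

## 4. Comparison of Convergence.

Applying Conclusion 3 to the $K_i$ on $L^2_0(\pi)$ gives (1). The case $n=1$ is $\rho_D\le\rho_R^d$.

Inequalities of the form (1) are preserved when a convex increasing function is applied to every term (Bhatia, 1997, Section II.3). Let $k>h/2$, and use the function $x\mapsto x^{d(2k-h)}$. For any integer $t$ with $1\le t\le(k-h/2)d$, Conclusion 1 then gives
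$$\chi^2(K_\sigma^k)\le\sum_j\alpha_j^{2k-h}\le\sum_j\beta_j^{d(2k-h)}\le\sum_j\beta_j^{2t}=\chi^2(K_R^t).$$
Similarly, $\|K_\sigma^k\|\le\alpha_1^{k-h/2}\le\beta_1^t=\|K_R^t\|$.

For Gibbs updates we can say slightly more. Put
$$L=\sum_i(I-P_i),\qquad \gamma=d(1-\rho_R),$$
so that $\gamma$ is the bottom of the spectrum of $L$ on $L^2_0(\pi)$. Testing with a function of one coordinate shows that $\gamma\le1$.

Let $v$ be a leaf, which we may take to be odd, and let $V$ be the range of $P_v$ in $L_0^2(\pi)$. If $V=\{0\}$ then $\rho_D=0$. Otherwise consider the $d-1$ compressions $T_i=P_vP_i|_V$, for $i\ne v$. Only the update at the neighbour of $v$ can fail to commute with $P_v$. So the $T_i$ commute unless adjacent in $G-v$, and $T_o^{1/2}T_eT_o^{1/2}$ is the restriction of $P_oP_eP_o$ to $V$, which has norm $\rho_D$. Their sum is at most $(d-1-\gamma)I$. In either case Conclusion 3 gives
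$$\rho_D\le\Big(1-\frac\gamma{d-1}\Big)^{d-1},$$
which is strictly less than $(1-\gamma/d)^d$ when $\gamma>0$. We have proved:

**Conclusion 4 (main theorem):** *Assume (T). In particular, the $K_i$ may be the Gibbs updates of any target which is Markov on a tree. Let $\sigma$ be any fixed order, and let $h$ be its height.*

*(a) The rate of a sweep satisfies $\rho_D\le\rho_R^{\,d}$. For Gibbs updates the inequality is strict unless $\rho_R=1$.*

*(b) For every $n$, $\ \sum_{j\le n}\alpha_j^{1/d}\le\sum_{j\le n}\beta_j$.*

*(c) For all integers $k$ and $t$ with $1\le t\le(k-h/2)d$,*
$$\chi^2(K_\sigma^k)\le\chi^2(K_R^t)\qquad\text{and}\qquad\|K_\sigma^k\|\le\|K_R^t\| .$$

**Remark.** When symmetry makes the starting point irrelevant, (c) compares worst-case $\chi^2$ distances. An example is the shuffle of $d+1$ cards in which $K_i$ swaps positions $i$ and $i+1$ with probability $1/2$.

**Remark.** For Gibbs updates put $N=2I-P_e-P_o$. The standard bound $\|P_e+P_o\|\le1+\|P_eP_o\|$, and the union bound for commuting projections, give
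$$(1-\sqrt{\rho_D})\,I\le N\le L\qquad\text{on }L^2_0(\pi). \tag{7}$$
Hence $(1-\gamma)^2\le\rho_D\le(1-\gamma/d)^d$. So as $\gamma\to0$, the deterministic scan is faster by a factor between 1 and $2+o(1)$. The limit of 2 is familiar (Roberts and Sahu, 1997; Kwon, 2026). The new point is that the factor is never below 1.

## 5. Comparison of Estimation Error.

Conclusion 3 does not require the $T_i$ to be Markov operators. We now use this freedom to compare ergodic averages.

In this section the updates are Gibbs updates, $\pi$ is Markov on a tree, $\rho_R<1$, and all chains start from $\pi$. We consider real functions
$$f(x)=\sum_if_i(x_i),\qquad f_i\in L^2_0(\pi).$$
Write $f_e$ and $f_o$ for the sums over the two colour classes. If $X_t$ is the state after $t$ individual updates, the asymptotic variance is $\lim_n n^{-1}\operatorname{Var}\big(\sum_{t\le n}f(X_t)\big)$. We denote it by $v_D(f)$ or $v_R(f)$ according to the scan. The usual formula for reversible chains gives
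$$v_R(f)=2d\,\langle f,L^{-1}f\rangle-\|f\|^2. \tag{8}$$

### 5.1. The variance of a deterministic scan.

Let $S_k=\sum_{m\le k}f(X_{md})$. This sum records $f_i$ once after each update of coordinate $i$. Each new value is kept for exactly $d$ updates, so $\sum_{t\le kd}f(X_t)=dS_k+O(1)$ in $L^2$.

The characteristic function of $S_k$ at $\theta$ is obtained by replacing each $P_i$ by $P_ie^{\mathrm i\theta f_i}$ in $\langle1,P_\sigma^k1\rangle$. These operators still commute unless adjacent. So the law of $S_k$ is unchanged when the updates are sorted by the stamps of Section 2.2. After sorting, all but a bounded number of the updates form a stationary alternating scan. It therefore suffices to treat that scan.

By (7), we may put $u=N^{-1}f$, so that $f=2u-P_eu-P_ou$. Let $Z_t$ be the state after $t$ half-sweeps, and let $P_{(t)}$ be the kernel of the $t$-th half-sweep. Since $P_{(t)}$ is a projection, $P_{(t)}u(Z_t)=P_{(t)}u(Z_{t-1})$ almost surely. Hence, up to errors bounded in $L^2$,
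$$S_k=\frac12\sum_{t\le2k}f(Z_t)=\sum_{t\le2k}\big[u(Z_t)-P_{(t)}u(Z_{t-1})\big].$$
The last sum is a martingale with variance $k\langle u,Nu\rangle$. So for every fixed order,
$$v_D(f)=d\,\langle f,N^{-1}f\rangle. \tag{9}$$

### 5.2. Adding leaves to the tree.

We now work on all of $L^2(\pi)$. Suppose that the $f_i$ are bounded, and let $g=\sum_ig_i(x_i)$ be another bounded function of the same form. For real $\theta$, place the operator
$$T_i=e^{\theta g_i}P_ie^{\theta g_i}$$
at vertex $i$. Attach $q$ new leaves to $i$, each carrying multiplication by $e^{\theta(f_i-2g_i)/q}$. Multiplication by a function of $x_i$ commutes with every $P_j$ with $j\ne i$, so Conclusion 3 applies to the enlarged tree.

With $D=e^{\theta(g_e-g_o)}$, the two colour products are
$$D\,(P_ee^{\theta f_o})\,D\qquad\text{and}\qquad D^{-1}(P_oe^{\theta f_e})\,D^{-1}.$$
Their product has spectral radius $\|P_ee^{\theta f/2}P_o\|^2$. Apply Conclusion 3 with $n=1$ to these $d'=d(1+q)$ operators, use $(x/d')^{d'}\le e^{x-d'}$, and let $q\to\infty$. This gives
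$$\log\|P_ee^{\theta f/2}P_o\|^2\le\sup\operatorname{spec}H_\theta,\qquad H_\theta=\sum_i(T_i-I)+\theta(f-2g). \tag{10}$$

First take $g=0$ and $\theta=1$. For the alternating scan, $\mathbf Ee^{S_k}=\langle1,(P_ee^{f_e}P_oe^{f_o})^k1\rangle$, and the operator in brackets has spectral radius $\|P_ee^{f/2}P_o\|^2$. By the sorting argument of Section 5.1, every fixed order therefore satisfies
$$\limsup_{k\to\infty}\frac1k\log\mathbf E\,e^{S_k}\le\sup\operatorname{spec}(f-L). \tag{11}$$
By the Feynman–Kac formula, the right side is the growth rate of $\mathbf E\exp\int_0^tf(X_s)\,ds$ for the continuous-time random scan which updates each coordinate at rate 1.

Next we expand (10) as $\theta\to0$. On the left, use the test functions $a=1+\frac\theta2P_eu$ and $b=1+\frac\theta2P_ou$. We have $P_eu+P_ou=2u-f$ and $\|P_eu-P_ou\|^2=2\langle f,u\rangle-\|f\|^2$. So, up to $O(\theta^3)$,
$$\frac{\langle a,e^{\theta f/2}b\rangle}{\|a\|\,\|b\|}=1+\theta^2\Big[\frac{\|f\|^2}8+\frac{\langle f,P_eu+P_ou\rangle}4-\frac{\|P_eu-P_ou\|^2}8\Big]=1+\frac{\theta^2}4\langle f,u\rangle .$$
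Thus the left side of (10) is at least $\frac{\theta^2}2\langle f,N^{-1}f\rangle+O(\theta^3)$.

On the right, write $H_\theta=-L+\theta H^{(1)}+\theta^2H^{(2)}+O(\theta^3)$. Direct expansion gives
$$H^{(1)}1=f-Lg,\qquad\langle1,H^{(2)}1\rangle=\sum_i\big(\|g_i\|^2+\|P_ig_i\|^2\big).$$
The top eigenvalue 0 of $-L$ is simple and isolated, and $H^{(1)}1$ has mean zero. By second-order perturbation theory (Kato, 1966), the right side of (10) is, up to $O(\theta^3)$, equal to $\theta^2$ times
$$\langle1,H^{(2)}1\rangle+\langle f-Lg,L^{-1}(f-Lg)\rangle=\langle f,L^{-1}f\rangle-2\langle f,g\rangle+2\sum_i\|g_i\|^2 .$$
Here we used $\langle g,Lg\rangle=\sum_i\|g_i-P_ig_i\|^2$. Choosing $g_i=\frac12\mathbf E[f\mid x_i]$ gives
$$\langle f,N^{-1}f\rangle\le2\langle f,L^{-1}f\rangle-\sum_i\big\|\mathbf E[f\mid x_i]\big\|^2. \tag{12}$$
This extends by continuity to unbounded $f_i\in L_0^2(\pi)$.

Finally, suppose that the $f_i$ have non-negative covariances. Then $\sum_i\|f_i\|^2\le\|f\|^2=\sum_i\langle f_i,\mathbf E[f\mid x_i]\rangle$. By Cauchy–Schwarz, the last sum in (12) is then at least $\|f\|^2$. Combining (8), (9) and (12), we obtain:

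**Conclusion 5:** *Consider Gibbs samplers for a target which is Markov on a tree and has $\rho_R<1$. For every fixed order and every $f=\sum_if_i(x_i)$ with $f_i\in L_0^2(\pi)$,*
$$v_D(f)\le v_R(f)+\operatorname{Var}_\pi(f)-d\sum_i\operatorname{Var}_\pi\big(\mathbf E[f\mid x_i]\big).$$
*If $f$ depends on one coordinate, or more generally if the $f_i$ have non-negative covariances, then*
$$v_D(f)\le v_R(f)-(d-1)\operatorname{Var}_\pi(f).$$
*If the $f_i$ are bounded, the exponential bound (11) also holds.*

Both variance inequalities are equalities when the coordinates are independent.

## 6. Two-Island Example.

To test the limits of Conclusion 4, we use a weighted version of an example of He et al. (2016) and Guo et al. (2018).

Take two groups $A$ and $B$ of binary coordinates, of sizes $a$ and $b$. Let
$$\pi(x)\propto y^{|x_A|}z^{|x_B|}\,\mathbf 1\{x_A=0\text{ or }x_B=0\},\qquad(1+y)^a=(1+z)^b=W,$$
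where $|\cdot|$ counts ones. We let $W\to\infty$ with $a$ and $b$ fixed. The normalising constant is $2W-1$, and the graph is the complete bipartite graph on $A$ and $B$. We measure time in sweeps, by
$$t_D=-1/\log\rho_D,\qquad t_R=-1/(d\log\rho_R)\le1/\gamma .$$

For the alternating scan, $\sqrt{\rho_D}$ is the maximal correlation between $x_A$ and $x_B$. The indicators of $\{x_A\ne0\}$ and $\{x_B\ne0\}$ have correlation $-(1-1/W)$. Hence $t_D\ge(1+o(1))W/2$.

For the random scan, let $g$ be any real function. On the island $\{x_B=0\}$, the conditional law is a product measure. Let $m_A$, $V_A$ and $\mathcal E_A$ be the mean, variance and Dirichlet form of $g$ under this measure. In the orthonormal product basis $(\psi_S)_{S\subseteq A}$ we have $\mathcal E_A=\sum_S|S|\,\hat g(S)^2$ and $\psi_S(0)^2=y^{|S|}$. So $V_A\le\mathcal E_A$, and by Cauchy–Schwarz,
$$(g(0)-m_A)^2\le r_A\,\mathcal E_A,\qquad r_A=\sum_{S\ne\emptyset}\frac{y^{|S|}}{|S|}\sim\frac Wa .$$
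The same holds for $B$. With $c=W/(2W-1)$, we have $\langle g,Lg\rangle=c(\mathcal E_A+\mathcal E_B)$. Centring $g$ at $(m_A+m_B)/2$ gives
$$\operatorname{Var}_\pi(g)\le c\Big[V_A+V_B+\frac{(m_A-m_B)^2}2\Big]\le\Big(1+\frac{r_A+r_B}2\Big)\langle g,Lg\rangle .$$
Hence $t_R\le(1+o(1))\frac W2\big(\frac1a+\frac1b\big)$, and
$$\liminf_{W\to\infty}\frac{t_D}{t_R}\ge\frac{ab}{a+b}.$$

For $a=1$ the graph is a tree, and this bound is $1-1/d$. For $a=2$ and $b=3$ it is $6/5$.

Now flip the coordinates in $B$. The support becomes the sublattice $\{x_i\le x_j\text{ for all }i\in A,\ j\in B\}$, on which $\pi$ has product form. So $\pi(x\vee x')\pi(x\wedge x')\ge\pi(x)\pi(x')$. This is the FKG lattice condition, a strong form of positive association. This shows:

**Conclusion 6:** *No constant $c<1$ gives $t_D\le c\,t_R$ for all targets on all trees. There is also a target on five binary coordinates which satisfies the FKG lattice condition, but whose alternating scan has a strictly worse $L^2$ rate per update than its random scan.*

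## 7. The Staircase Revisited.

### 7.1. The limiting ratio.

The staircase target of Roberts and Rosenthal (2016) is $\pi(x)\propto\exp(d\sum_ix_i)$, on integer sequences with $x_0=0$ and $x_i-x_{i-1}\in\{0,1\}$. It is Markov on a path, so Conclusions 4 and 5 apply to it.

Up to exponentially small probabilities, a fixed order takes $d$ sweeps, i.e. $d^2$ updates, to climb from $(0,\dots,0)$ to $(1,\dots,d)$. Let $\tau_d$ be the number of updates which the random scan needs. Their simulations gave $\tau_d/d^2\approx3.78$ for $d$ near 200, and they left open whether this ratio is bounded.

An update with two admissible values picks the lower one with probability $1/(1+e^d)$. So with probability tending to 1, the first $5d^2$ updates agree with those of the process which always picks the higher value. Run that process with independent rate-1 Poisson clocks.

For $1\le k\le i\le d$, let $(i,k)$ denote the move which raises $x_i$ from $k-1$ to $k$. It becomes available once the moves $(i+1,k)$ and $(i-1,k-1)$, where these exist, have been made. It then waits an independent Exponential(1) time. Relabel this move as $(a,b)=(k,k+d-i)$, so that its predecessors are $(a,b-1)$ and $(a-1,b)$. The completion time $C_d$ is then the largest sum of waiting times along an up-right path from $(1,1)$ to $(d,d)$ within $\{a\le b\}$.

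Let $G_m$ be the corresponding maximum over a full $m\times m$ square. By Rost (1981), $G_m/m\to4$ almost surely and $\mathbf EG_m/m\to4$. Filling in the missing half of the square gives $C_d\le G_d$.

For a lower bound, fix $m$. The disjoint squares
$$(jm,(j+1)m]\times((j+1)m,(j+2)m],\qquad0\le j\le\lfloor d/m\rfloor-2,$$
lie in $\{a\le b\}$, and optimal paths across them can be joined into one admissible path. The law of large numbers gives $C_d/d\ge\mathbf EG_m/m-o(1)$ in probability. Letting $m\to\infty$ shows that $C_d/d\to4$ in probability. Since the clocks ring at total rate $d$, this shows:

**Conclusion 7:** *For the staircase, $\tau_d/d^2\to4$ in probability as $d\to\infty$.*

### 7.2. Changing the order.

Roberts and Rosenthal also suggested keeping the order fixed throughout a run. For Gaussian targets on trees we can justify this advice against all competing sequences with the same update counts. The comparison among fixed orders alone goes back to Varga (1959).

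Let $\pi$ be a non-degenerate Gaussian law on $\mathbf R^d$ which is Markov on a tree. After shifting, rescaling and changing signs along the tree, it has mean zero and precision matrix $I-B$, where $B$ has non-negative entries and zero diagonal. We may assume $B\ne0$.

Let $\mu$ be the largest eigenvalue of $B$, with a non-negative unit eigenvector $\phi$. The maximal correlation between the two colour classes is attained by linear functions, so $\rho_D=\mu^2$ (see Roberts and Sahu, 1997). The coordinates with $\phi_i=0$ are independent of the rest, and we discard them.

The matrix $p_{ij}=B_{ij}\phi_j/(\mu\phi_i)$ is stochastic, and is reversible for the probabilities $\phi_i^2$. Fix a sequence $i_1,\dots,i_n$ in which no coordinate occurs more than $k$ times. Start a particle from the law $(\phi_i^2)$. At time $t$, let it jump according to $p$ if it is at $i_t$, and let it stay put otherwise. Let $J$ be its total number of jumps.

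On a linear function $\sum_jc_jx_j$, the operator $P_i$ replaces $x_i$ by $\sum_jB_{ij}x_j$. It thus redistributes the mass $\phi_ic_i$ according to the weights $\mu p_{ij}$. The function $f=\sum_j\phi_jx_j$ satisfies $\langle f,x_j\rangle=\phi_j\|f\|^2$. So by Jensen's inequality,
$$\|P_{i_n}\cdots P_{i_1}\|\ge\frac{\langle f,P_{i_n}\cdots P_{i_1}f\rangle}{\|f\|^2}=\mathbf E\mu^J\ge\mu^{\mathbf EJ}.$$

It remains to show that $\mathbf EJ\le2k$. Let $q_t$ be the probability of a jump at time $t$, and let $\phi_i^2u_i$ be the expected number of departures from $i$ so far. By reversibility, the particle is at $i$ with probability $\phi_i^2(1-u_i+(pu)_i)$. Define
$$\Psi(u)=2\sum_i\phi_i^2u_i-\sum_i\phi_i^2u_i\big(u_i-(pu)_i\big).$$
At time $t$, the entry $u_{i_t}$ increases by $q_t/\phi_{i_t}^2$. Since $p_{ii}=0$, this increases $\Psi$ by exactly $q_t^2/\phi_{i_t}^2$. The subtracted sum in $\Psi$ is non-negative, so $\sum_tq_t^2/\phi_{i_t}^2\le2\,\mathbf EJ$. By Cauchy–Schwarz,
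$$(\mathbf EJ)^2=\Big(\sum_tq_t\Big)^2\le\sum_t\phi_{i_t}^2\ \sum_t\frac{q_t^2}{\phi_{i_t}^2}\le2k\,\mathbf EJ .$$
(A similar step limits the gain of a sweep to a factor of 2 in Kwon, 2026.) Hence:

**Conclusion 8:** *For a non-degenerate Gaussian target with scalar coordinates which is Markov on a tree, every product of Gibbs updates using each coordinate at most $k$ times has norm at least $\rho_D^k$ on $L^2_0(\pi)$. So no sequence of changing sweep orders has a better $L^2$ rate than a fixed order.*

## 8. Discussion.

We have given a condition on the conditional independence graph alone under which every deterministic scan is at least as fast in $L^2$ as the uniform random scan. It can be read off from a model without knowing any of its correlations.

The condition is consistent with the examples of Roberts and Rosenthal (2016). Their independent and staircase targets, which favour the deterministic scan, are Markov on trees. Their pyramid and hard-core targets, where the random scan can win, have graphs with cycles. Section 6 shows that positive association alone does not give the same guarantee.

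The results have limits. Part (c) of Conclusion 4 concerns the operator norm and the $\chi^2$ distance averaged over a stationary start. We have not compared worst-case total variation distances. Conclusion 5 covers only sums of functions of single coordinates, and Conclusion 8 covers only Gaussian targets. We do not know whether the latter extends to all positively associated targets on trees. Also, a hyperparameter shared between levels of a hierarchical model usually creates cycles, and then our theorems apply only conditionally on it.

Within these limits the practical advice is simple. On a tree, the order of a sweep has no effect on its $L^2$ rate, so it can be chosen for convenience. Replacing the sweep by a uniform random scan cannot improve that rate.
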